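# A Short Proof of the Dantzig–Wolfe Single-Level Reformulation for Mixed-Integer Linear Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lefebvre and Schmidt (2025) showed that an optimistic mixed-integer linear bilevel problem with binary leader variables and bounded follower regions is equivalent to a single-level problem with one bilinear constraint. Their proof convexifies the follower's problem and applies strong duality. We prove the same theorem, under the same assumptions, by eliminating the auxiliary variables. One substitution leaves two groups of inequalities. The first is the definition of the follower's optimality, and the second is always satisfied by the slope of the classic integer L-shaped cut. No value function, dual problem, or duality theorem is needed. The argument also yields the associated mixed-integer linear model and corrects the bounds originally stated for the auxiliary variables.

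2020 *Mathematics Subject Classification.* 90C11, 90C46.

*Key words and phrases.* Mixed-integer linear bilevel optimization, Single-level reformulations, Variable elimination.

## 1. Introduction

In a bilevel problem, some variables are constrained to solve a second optimization problem, which belongs to the so-called follower. If this problem is linear and continuous, its optimality conditions turn the hierarchy into an ordinary optimization problem; see, e.g., Fortuny-Amat and McCarl (1981). These conditions no longer characterize optimality once the follower has integer variables.

For binary leader variables and bounded follower regions, Lefebvre and Schmidt (2025) nevertheless obtain an exact single-level model, which is their main result (Theorem 2). The proof starts from the value-function reformulation. It convexifies the follower's problem by a result of Sherali and Fraticelli (2002), writes the outcome as a Dantzig–Wolfe linear problem, and applies strong duality. Vásquez et al. (2026) also use convexification and strong duality to derive related models based on network flows.

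The closest earlier work on the underlying mechanism comes from stochastic integer optimization. For value functions of binary variables, Laporte and Louveaux (1993) introduced the integer L-shaped cut, and Zou et al. (2019) proved that Lagrangian cuts are tight. Bansal and Küçükyavuz (2024, Proposition 1) showed that the slope of the integer L-shaped cut is an optimal Lagrangian multiplier. Zhou et al. (2025, Lemma 3) use a multiplier of the same form to prove strong Lagrangian duality for the follower's value function. The vector $\lambda$ in our proof is this known multiplier.

Our contribution is the following.

(i) We give a self-contained proof of the theorem of Lefebvre and Schmidt that compares the constraints of the two problems directly. It consists of a textbook fact on extreme points, one substitution, and a one-line estimate. It needs neither the convexification of the original proof nor the Lagrangian framework in which the multiplier was found.

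(ii) Under the same assumptions, we read off bounds on the auxiliary variables and the exactness of the linearized model. Two examples show that the bounds in Proposition 3 of Lefebvre and Schmidt (2025) have to be modified. This does not affect their main theorem.

All references to that paper concern the version of June 12, 2025. Section 2 fixes the setting and Section 3 contains the proof. The bounds are treated in Section 4, and Section 5 concludes.

## 2. Problem Statement

For rational data of suitable dimensions, we study the optimistic bilevel problem

$$\min_{x\in X,\,y}\quad c^\top x+d^\top y \tag{1a}$$

$$\text{s.t.}\quad Ax+By\ge a, \tag{1b}$$

$$y\in\operatorname*{arg\,min}_{y'\in Y}\left\{f^\top y' : Cx+Dy'\ge b\right\}, \tag{1c}$$

in which the leader chooses $x$ and the follower responds with $y$. Our standing assumption is that of Lefebvre and Schmidt (2025).

**Assumption 1.** *We have $X=\{0,1\}^{n_x}$ and $Y=\mathbb Z^{n_y-p_y}\times\mathbb R^{p_y}$, and each of the sets $Y(x):=\{y\in Y: Cx+Dy\ge b\}$, $x\in X$, is bounded.*

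The sets $Y(x)$ may be empty, and Problem (1) may be infeasible. Since $X$ is finite and each $Y(x)$ is closed and bounded, the set

$$Z:=\{(x,y): x\in X,\ y\in Y(x)\}$$

is compact. Let $\hat Z$ consist of those points of $Z$ that are not convex combinations of other points of $Z$. These are the extreme points of $\operatorname{conv}(Z)$. There are finitely many because $Z$ is a finite union of polytopes, and we list them as $(\hat x^k,\hat y^k)$, $k=1,\dots,|\hat Z|$.

We write $\mathbf 1$ for the all-ones vector, $e_j$ for the $j$th unit vector, and $\operatorname{proj}_{x,y}$ for the projection onto the variables $(x,y)$.

## 3. A Direct Proof of the Single-Level Reformulation

The reformulation is stated in terms of $\hat Z$, so we need to pass from $\hat Z$ to $Z$. The following fact is classic; see Rockafellar (1970, Section 18). We include the usual argument so that no step rests on a citation.

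**Lemma 1.** *If an affine function $g$ satisfies $g\le 0$ on $\hat Z$, then $g\le0$ on $Z$.*

*Proof.* We may assume $Z\neq\emptyset$. By compactness, we can choose a point $z$ of largest Euclidean norm among the maximizers of $g$ over $Z$. Suppose that $z=\sum_i\alpha_i z^i$ is a convex combination of points $z^i\in Z$ with all $\alpha_i>0$. Since $g$ is affine, every $z^i$ is a maximizer as well. Hence,

$$\sum_i\alpha_i\|z^i-z\|_2^2=\sum_i\alpha_i\|z^i\|_2^2-\|z\|_2^2\le 0,$$

so $z^i=z$ for all $i$. Thus, $z\in\hat Z$ and $\max_Z g=g(z)\le0$. □

We now turn to the main result.

**Theorem 1** (Lefebvre and Schmidt 2025, Theorem 2)**.** *Let Assumption 1 hold. Let $\mathcal F$ and $\mathcal S$ be the sets of feasible and of optimal points of Problem (1), and let $\hat{\mathcal F}$ and $\hat{\mathcal S}$ be those of*

$$\min_{x\in X,\,y\in Y,\,\pi\in\mathbb R,\,\lambda\in\mathbb R^{n_x}}\quad c^\top x+d^\top y \tag{2a}$$

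$$\text{s.t.}\quad Ax+By\ge a, \tag{2b}$$

$$Cx+Dy\ge b, \tag{2c}$$

$$f^\top y\le\pi+\lambda^\top x, \tag{2d}$$

$$\pi+\lambda^\top\hat x^k\le f^\top\hat y^k,\quad k=1,\dots,|\hat Z|. \tag{2e}$$

*Then $\mathcal F=\operatorname{proj}_{x,y}(\hat{\mathcal F})$ and $\mathcal S=\operatorname{proj}_{x,y}(\hat{\mathcal S})$.*

*Proof.* Both problems minimize the same function of $(x,y)$, and both require $Ax+By\ge a$ and $(x,y)\in Z$. It thus suffices to fix $(x,y)\in Z$ and to show that (2d)–(2e) has a solution $(\pi,\lambda)$ if and only if (1c) holds.

Decreasing $\pi$ preserves (2e), so we may set $\pi=f^\top y-\lambda^\top x$, the smallest value allowed by (2d). By Lemma 1 and $\hat Z\subseteq Z$, Constraints (2e) are then equivalent to

$$\lambda^\top(x'-x)\le f^\top(y'-y)\quad\text{for all }(x',y')\in Z. \tag{3}$$

The inequalities with $x'=x$ do not contain $\lambda$. They state that $f^\top y\le f^\top y'$ for all $y'\in Y(x)$, which is (1c).

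The inequalities with $x'\ne x$ always have a common solution. Indeed, since $Z$ is bounded, there is an $M\ge0$ with $f^\top(y-y')\le M$ for all $(x',y')\in Z$. Set $\lambda_j=M$ if $x_j=1$ and $\lambda_j=-M$ if $x_j=0$. Every binary $x'\neq x$ then gives

$$\lambda^\top(x'-x)=-M\|x'-x\|_1\le -M\le f^\top(y'-y).$$

Hence, (3) has a solution if and only if (1c) holds. □

**Remark 1.** *The only earlier proof of Theorem 1 that we know is the original one. Lemma 1 is implicit there, too. Its other ingredients, namely the convexification result, the Dantzig–Wolfe problem, and strong duality, do not appear above.*

*A second proof can be assembled from Bansal and Küçükyavuz (2024) or Zhou et al. (2025). One passes to the value-function reformulation, forms the Lagrangian dual of a copy constraint $x'=x$, and proves weak duality. One then solves the inner problem for the explicit multiplier to see that the dual attains the follower's optimal value, and finally identifies the dual with (2e) by Lemma 1. Our proof is a streamlining of this route and shares its final estimate. The saving comes from System (3), which contains (1c) as a subsystem. Both implications are therefore settled together, without introducing or comparing optimal values.*

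**Remark 2.** *The proof only uses that $Z$ is a compact subset of $\{0,1\}^{n_x}\times\mathbb R^{n_y}$. It thus covers nonlinear follower constraints that define such a set, although (2e) may then consist of infinitely many inequalities. Additional leader variables of any type are also allowed if they do not enter the follower's problem. They occur only in the objective function and the leader's constraints, which the two problems share.*

## 4. Bounds and a Mixed-Integer Linear Model

To linearize (2d), one needs a bound on $\lambda$. Let $\ell\le u$ be numbers such that

$$\ell\le f^\top y\quad\text{for all }(x,y)\in Z,\qquad f^\top y\le u\quad\text{for all }(x,y)\in\mathcal F. \tag{4}$$

For instance, any lower and upper bounds on $f^\top y$ over a nonempty $Z$ qualify. The inequalities of McCormick (1976) then lead to the linear model of Lefebvre and Schmidt (2025, Corollary 1).

**Corollary 1.** *Let Assumption 1 and (4) hold and set $M=u-\ell$.*

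(i) *Every $(x,y)\in\mathcal F$ extends to a feasible point of (2) by*
$$\lambda=M(2x-\mathbf 1),\qquad \pi=f^\top y-M\mathbf 1^\top x.$$
*These values satisfy $\|\lambda\|_\infty\le M$ and $\ell-n_xM\le\pi\le u$.*

(ii) *Theorem 1 remains true if we add variables $w\in\mathbb R^{n_x}$ and replace (2d) by*
$$f^\top y\le\pi+\mathbf 1^\top w,\qquad -Mx\le w\le Mx,\qquad \lambda-M(\mathbf 1-x)\le w\le\lambda+M(\mathbf 1-x).$$

*Proof.* For $(x,y)\in\mathcal F$ and $(x',y')\in Z$, Condition (4) gives $f^\top(y-y')\le u-\ell$. Hence, $M=u-\ell$ is admissible in the proof of Theorem 1, which produces the stated $\lambda$ and $\pi$. The bounds follow from $\ell\le f^\top y\le u$ and $0\le\mathbf 1^\top x\le n_x$. This shows (i).

For binary $x$, the two-sided inequalities in (ii) hold if and only if $w_j=\lambda_jx_j$ and $|\lambda_j|\le M$ for all $j$. The new model is therefore Problem (2) with the additional restriction $\|\lambda\|_\infty\le M$. By (i) and Theorem 1, its feasible set still projects onto $\mathcal F$. Since the objective function is unchanged, (ii) follows. □

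These bounds differ from those in Proposition 3 of Lefebvre and Schmidt (2025). That proposition asserts that every point of $\mathcal S$ has an extension with $\|\lambda\|_1\le u-\ell$ and $2\ell-u\le\pi\le2u-\ell$ whenever

$$\ell\le\min_{x\in X}\max_{y\in Y(x)}f^\top y\le\max_{x\in X}\min_{y\in Y(x)}f^\top y\le u. \tag{5}$$

The next two examples show that this statement has to be changed. In both, $Y=\mathbb Z$, $f=1$, and there are no constraints (1b).

**Example 1.** Let $n_x=n\ge3$, let the leader minimize $-y$, and let the follower's constraints be

$$y\ge0,\qquad y\ge\mathbf 1^\top x-(n-1),\qquad y\le x_j,\quad j=1,\dots,n.$$

Then $Y(x)=\{x_1\cdots x_n\}$ and $\mathcal S=\{(\mathbf 1,1)\}$. The values $\ell=0$ and $u=1$ satisfy both (4) and (5). By (2d), (2e), and Lemma 1, every feasible extension $(\pi,\lambda)$ of $(\mathbf 1,1)$ satisfies

$$\pi+\lambda^\top\mathbf 1\ge1,\qquad \pi+\lambda^\top(\mathbf 1-e_j)\le0,\quad j=1,\dots,n.$$

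Subtracting gives $\lambda_j\ge1$ for all $j$. Consequently,

$$\|\lambda\|_1\ge n>u-\ell\qquad\text{and}\qquad\pi\le-(n-1)<2\ell-u.$$

The discrepancy arises because the original proof of the bounds writes the Hamming distance as $\|x-\hat x\|_\infty$ instead of $\|x-\hat x\|_1$, which interchanges the two dual norms. The example also shows that the bound $\|\lambda\|_\infty\le u-\ell$ cannot be lowered in general.

**Example 2.** Let $n_x=1$, let the leader minimize $-x$, and let the follower's constraints be $x\le y\le1$. Then $Y(0)=\{0,1\}$, $Y(1)=\{1\}$, and $\mathcal S=\{(1,1)\}$. Condition (5) admits $\ell=u=1$, for which a bound of $u-\ell$ in any norm forces $\lambda=0$. However, Inequality (3) for $(x,y)=(1,1)$ and $(x',y')=(0,0)$ requires $\lambda\ge1$. Hence, (4) cannot be replaced by (5) in Corollary 1.

In their computations, Lefebvre and Schmidt take $\ell$ and $u$ to be bounds on $f^\top y$ over all of $Z$. This choice satisfies (4), so Corollary 1 confirms that their linear model is exact for the resulting $M$.

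## 5. Conclusion

For binary leader variables and bounded follower regions, the Dantzig–Wolfe single-level reformulation can be verified without convexifying or dualizing the follower's problem. After $\pi$ is eliminated, the inequalities belonging to the current leader decision define the follower's optimality, and the multiplier of Laporte and Louveaux satisfies all others. The same multiplier provides a valid constant for the linearized model.
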